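# Extrapolated Control Variates and Local Training: The Minimax Rate of Federated Learning under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local training is meant to save communication. Yet for smooth convex problems with stochastic gradients, it essentially cannot beat the better of two baselines: minibatch SGD and a single client working alone. For quadratics, it can make communication almost unnecessary. The minimax rate between these cases, for objectives with a Lipschitz Hessian, was left open by Woodworth, Bullins, Shamir and Srebro (2021). We determine it, for every order of smoothness and every level of Hessian dissimilarity between the clients. The upper bound is attained by a new algorithm, Scaffar, whose control variates are interpolated from stochastic gradients taken far from the current model. The lower bound holds for all randomized algorithms. The two agree up to a squared logarithm of the number of clients, in one term.

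## 1 Introduction

In Federated Learning (FL), $n\ge2$ clients and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{ERM}$$

where client $i$ can only compute stochastic gradients of $f_i$. Communication is expensive, so each client makes $K$ oracle calls in each of $R$ communication rounds. Using these calls adaptively is called *Local Training* (LT).

Scaffnew (Mishchenko et al., 2022) showed that LT solves strongly convex problems of condition number $\kappa$ in about $\sqrt\kappa$ rounds. Scafflix (Yi et al., 2023) extended this to individual stepsizes and personalized models. However, accelerated gradient descent needs the same number of rounds without any LT. With noisy gradients, the guarantees of Scaffnew and Scafflix get worse, and they do not improve with $n$.

This reflects a real obstruction. Woodworth et al. (2021) proved that under smoothness alone, even with identical clients, the better of accelerated minibatch SGD and accelerated single-client SGD is optimal up to logarithms. For identical quadratics, in contrast, one round is as good as $R$ (Woodworth et al., 2020). Common losses lie in between: they are not quadratic, but they have several bounded derivatives. This leads to the question studied here:

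> *How much communication can local training save, given the smoothness of the losses, the noise, and the dissimilarity of the clients?*

Let the $f_i$ be convex and $L$-smooth, with $L_p$-Lipschitz $p$-th derivatives. Let their Hessians be within $\delta$ of that of $f$, let the noise variance be at most $\sigma^2$, and let $\|x^\star\|\le D$. Define

$$\Lambda:=L_p^{1/p}\Big(\frac{\sigma}{\sqrt K}\Big)^{1-1/p}.$$

We prove that the minimax error is

$$\boxed{\ \mathcal E:=\frac{LD^2}{K^2R^2}+\frac{\delta D^2}{R^2}+\min\Big\{\frac{\sigma D}{\sqrt{nKR}},\,LD^2\Big\}+\min\Big\{\frac{\min(L,\Lambda)\,D^2}{R^2},\,\frac{\sigma D}{\sqrt{KR}}\Big\}\ }\tag{1}$$

up to constants depending on $p$ and a factor of at most $\log^2(en)$ in the last term.

The first and third terms would be present even with communication after every call. The other two are the price of communicating rarely. In effect, LT replaces $L$ in the accelerated rate $LD^2/R^2$ by $L/K^2+\delta+\Lambda$, while keeping the full statistical benefit of $n$ clients. The case $p=2$, $\delta=0$ settles the problem of Woodworth et al. (2021).

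## 2 Related work

### 2.1 Local training with stochastic gradients

The closest work is Woodworth et al. (2021). For $p=2$ and identical clients, they proved the lower bound (1) up to logarithmic factors. The upper bound available to them was that of FedAc (Yuan and Ma, 2020),

$$\tilde O\Big(\frac{LD^2}{KR^2}+\frac{\sigma D}{\sqrt{nKR}}+\Big(\frac{L\sigma^2D^4}{nKR^3}\Big)^{1/3}+\Big(\frac{L_2\sigma^2D^5}{KR^4}\Big)^{1/3}\Big),$$

which leaves a polynomial gap. Bullins et al. (2021) studied a related setting with an additional Hessian-vector oracle.

For heterogeneous clients, Patel et al. (2024) showed that a common minimizer is not enough for LT to help, and argued for combining Hessian similarity with higher-order smoothness. Recent sharp results concern Scaffold under Hessian similarity (Tovmasyan et al., 2026), interpolation (Novoselov et al., 2026), and affine variational inequalities (Dvinskikh et al., 2026). We know of no earlier algorithm attaining (1).

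### 2.2 Origin of the techniques

Drift correction goes back to DANE (Shamir et al., 2014) and Scaffold (Karimireddy et al., 2020). Our two nested loops follow Monteiro and Svaiter (2013) and Lan (2016). Kovalev et al. (2022) and Jiang et al. (2024) developed such schemes under similarity and obtained the optimal dependence on $\delta$.

Variance reduction usually evaluates one sample at two points (Johnson and Zhang, 2013; Murata and Suzuki, 2021), which our oracle does not allow. Querying at extrapolated points instead is the idea of implicit gradient transport (Arnold et al., 2019; Cutkosky and Mehta, 2020). He (2024) extended it to higher orders for sequential nonconvex optimization. We turn this idea into a control variate for LT.

The lower bound uses the chain of Nesterov (2004), the odd/even split of Arjevani and Shamir (2015), and the random erasures of Arjevani et al. (2023). Links of bounded slope and the use of rare events to hide small terms follow Woodworth et al. (2021). A norm-dependent threshold, similar in spirit to the wall of Bubeck et al. (2019), handles queries of arbitrary size.

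## 3 Proposed algorithm Scaffar and convergence analysis

Fix an integer $p\ge2$, positive numbers $L,L_p,\sigma,D$, and $\delta\in[0,L]$.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and $L$-smooth, and its $p$-th derivative is $L_p$-Lipschitz in the operator norm of multilinear forms. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|\le D$. We write $f^\star=f(x^\star)$.

**Assumption 2 (Similarity).** $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\delta$ for all $i$ and $x$.

**Assumption 3 (Stochastic gradients).** A call by client $i$ at $x$ returns $g_i(x)$, with $\mathbb E g_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$. Every call uses fresh independent randomness.

Assumption 2 always holds with $\delta=L$. It places no bound on the differences between the clients' gradients.

**The control variate.** Given an accurate estimate of $\nabla f(y)$, a client needs to estimate $\nabla f_i(u)-\nabla f_i(y)$ at nearby points $u$. The estimate $g_i(u)-g_i(y)$ has noise of order $\sigma$, however close $u$ is to $y$. We instead measure the change of the gradient over a longer segment, of length $r$, and interpolate.

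Let $0=\tau_1<\dots<\tau_p=1$ maximize $\prod_{k<l}|\tau_k-\tau_l|$ over $[0,1]^p$, and let $P_1,\dots,P_p$ be the Lagrange polynomials of these nodes. For $0<\|u-y\|<r$, put $\theta=\|u-y\|/r$ and

$$\Delta_i(u):=\sum_{k=1}^p\big(P_k(\theta)-P_k(0)\big)\,g_i\Big(y+\frac{\tau_k}{\theta}(u-y)\Big).\tag{2}$$

For $p=2$ this is $\theta\,[g_i(y+(u-y)/\theta)-g_i(y)]$. Set $\Delta_i(y)=0$, and $\Delta_i(u)=g_i(u)-g_i(y)$ at all remaining points. We allow $r=0$, and also $r=\infty$, for which we define $\Delta_i\equiv0$.

The number of local steps is $J=\max\{1,\lfloor K/(p+1)\rfloor\}$, so that $K/(3p)\le J\le K$. If $K\le p$, we use $r=\infty$. No client then makes more than $K$ calls in a round.

---

**Algorithm 1: Scaffar**

**Input:** $x^0=z^0$; stepsize $\eta>0$; radius $r\in[0,\infty]$; weights $\omega_j=\frac{2j}{J(J+1)}$.

For $t=1,\dots,T$:

1. The server broadcasts $y=\frac{t-1}{t+1}x^{t-1}+\frac2{t+1}z^{t-1}$.
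2. *First round.* Every client averages $K$ calls at $y$. The server averages the results into $v$ and broadcasts it.
3. *Second round.* Every client $i$ sets $s_0=\bar s_0=0$ and computes, for $j=1,\dots,J$,
$$u_j=y+\tfrac{j-1}{j+1}\bar s_{j-1}+\tfrac2{j+1}s_{j-1},\qquad s_j=\frac{s_{j-1}-\eta\omega_j\big(v+\Delta_i(u_j)\big)}{1+\omega_j},\qquad \bar s_j=\tfrac{j-1}{j+1}\bar s_{j-1}+\tfrac2{j+1}s_j.$$
It sends $x_i=y+\bar s_J$ and $w_i=\sum_j\omega_j\,g_i(u_j)$, where $w_i$ uses $J$ additional calls.
4. The server sets $x^t=\frac1n\sum_ix_i$ and $z^t=z^{t-1}-\frac{\eta t}{16}\cdot\frac1n\sum_iw_i$.

---

Each message consists of at most two vectors. The biased estimates $\Delta_i$ only decide where the clients go. The momentum $z^t$ is updated with the unbiased vectors $w_i$, whose noise averages over all clients.

**Theorem 1 (upper bound).** *Suppose that Assumptions 1–3 hold and that $R\ge2$. There are choices of $r$, $\eta$ and $T\le R/2$, depending only on the problem constants, such that Scaffar started at $0$ satisfies*

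$$\mathbb Ef(x^T)-f^\star\le Cp^3\,\mathcal E,$$

*where $C$ is a universal constant.*

The quantity $\Lambda$ comes from a balance. Per unit of distance from $y$, the estimate (2) has bias $L_pr^{p-1}$, and its noise averaged over a round is of order $\sigma/(r\sqrt K)$. Both equal $\Lambda$ at

$$r^\star=\big(\sigma/(L_p\sqrt K)\big)^{1/p}.$$

**Corollary 1 (strongly convex case).** *Suppose in addition that $f$ is $\mu$-strongly convex. Let $\kappa=L/\mu$, $0<\epsilon\le\mu D^2/2$ and $\ell=\log(\mu D^2/\epsilon)$. Scaffar with restarts reaches $\mathbb Ef(x)-f^\star\le\epsilon$ in*

$$O_p\Big(\Big(1+\frac{\sqrt\kappa}K+\sqrt{\frac\delta\mu}\Big)\ell+\frac{\sigma^2}{nK\mu\epsilon}+\min\Big\{\ell\sqrt{\frac{\min(L,\Lambda)}\mu},\ \frac{\sigma^2}{K\mu\epsilon}\Big\}\Big)\tag{3}$$

*rounds.*

The result extends to the personalized objective FLIX (Gasanov et al., 2022), for which Scafflix was designed. Given local models $x_i^\star$ and weights $\alpha_i\in(0,1]$, this objective is $\frac1n\sum_if_i(\tilde x_i)$, where $\tilde x_i=\alpha_ix+(1-\alpha_i)x_i^\star$. Put $\bar\alpha^2=\frac1n\sum_i\alpha_i^2$ and $\pi_i=\alpha_i^2/(n\bar\alpha^2)$.

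**Corollary 2 (explicit personalization).** *Let the $f_i$ be $\mu$-strongly convex, with the smoothness and noise of Assumptions 1 and 3. Suppose that the FLIX solution has norm at most $D$, and that $\|\nabla^2f_i(\tilde x_i)-\sum_j\pi_j\nabla^2f_j(\tilde x_j)\|\le\delta$ for all $i$ and $x$. Then Corollary 1 holds for FLIX with $D$ replaced by $\bar\alpha D$.*

With bounded variance, the guarantee of Scafflix for squared distance $\epsilon/\mu$ is $\tilde O(\sqrt\kappa+\sigma/\sqrt{\mu\epsilon})$ rounds. The bound (3) instead approaches $\tilde O(1+\sqrt{\delta/\mu})$ as $K$ grows, and its statistical term improves linearly with $n$.

## 4 Optimality

An *algorithm* is any randomized procedure with $R$ rounds, in each of which every client makes $K$ calls. A query may depend on shared randomness, on all answers received by all clients in earlier rounds, and on the client's own earlier answers in the current round. The output may depend on everything. Messages, computation and the norms of the queries are unrestricted.

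**Theorem 2 (lower bound).** *Let $\underline{\mathcal E}$ be (1) with $R$ replaced by $R\log(en)$ in the last term only. There is $c_p>0$, depending only on $p$, with the following property. For all $n\ge2$, $K,R\ge1$ and all problem constants, there is $d_0$ such that in every dimension $d\ge d_0$, every algorithm has an instance satisfying Assumptions 1–3 on which its output obeys*

$$\mathbb Ef(\hat x)-f^\star\ge c_p\,\underline{\mathcal E}.$$

*In this instance, all the $f_i$ have a common minimizer.*

So bounding the heterogeneity at the optimum does not improve the rate.

**Corollary 3 (strongly convex case).** *Suppose that $\kappa$ exceeds a constant depending only on $p$ and that $d$ is large. Then (3), with $\ell$ replaced by $1$ and the last term divided by $\log(en)$, is a lower bound on the worst-case number of rounds of every algorithm.*

We can also count the rounds needed for linear speedup.

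**Corollary 4 (linear speedup).** *Fix $p,L,L_p,\sigma,D$ and let $\delta=0$. Let $H=KR$ be the number of calls per client, with $n\le H^3$. For large $n$, the number of rounds necessary and sufficient for error $O(1/\sqrt{nH})$ is*

$$\tilde\Theta\big((n^pH)^{1/(3p+1)}\big).$$

For a Lipschitz Hessian, the comparison is as follows.

| Method | Rounds for error $O(1/\sqrt{nH})$, up to logarithms |
|---|---|
| Accelerated minibatch SGD | $(nH)^{1/4}$ |
| FedAc | $\max\{(nH)^{1/4},\ n^{1/2}H^{1/6}\}$ |
| Scaffar, and the lower bound | $n^{2/7}H^{1/7}$ |

## 5 Conclusion

For convex objectives, we have determined what local training can achieve under any order of smoothness and any Hessian dissimilarity, up to logarithms of the number of clients. These logarithms remain open, as do the rates in low dimension and for nonconvex losses. The lower bounds concern (ERM) under Assumption 3. They do not cover clients that can reuse a sample or that are given their exact local minimizers.

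## A Analysis of the local steps

All iterates have finite second moments, by induction from Lemma 1 and the Lipschitz continuity of the gradients.

**Lemma 1 (control variate).** *For fixed $u$ and $y$,*

$$\|\mathbb E\Delta_i(u)-\nabla f_i(u)+\nabla f_i(y)\|\le\beta\|u-y\|,\qquad \mathbb E\|\Delta_i(u)-\mathbb E\Delta_i(u)\|^2\le\rho^2\|u-y\|^2+\sigma_0^2,$$

*with the following constants.*

| Radius | $\beta$ | $\rho$ | $\sigma_0^2$ |
|---|---|---|---|
| $0<r<\infty$ | $L_pr^{p-1}$ | $2p^{5/2}\sigma/r$ | $0$ |
| $r=0$ | $0$ | $0$ | $2\sigma^2$ |
| $r=\infty$ | $L$ | $0$ | $0$ |

*Proof.* The last two rows and the case $u=y$ are immediate. If $\|u-y\|\ge r>0$, the estimate is unbiased and its variance is at most $2\sigma^2\le2\sigma^2\|u-y\|^2/r^2$. It remains to treat (2).

Put $\phi(\tau)=\nabla f_i(y+\tau(u-y)/\theta)$. Since $\|(u-y)/\theta\|=r$, the derivative $\phi^{(p-1)}$ is $L_pr^p$-Lipschitz. Apply the Lagrange remainder bound to $\langle a,\phi\rangle$ for every unit vector $a$. Since $\tau_1=0$,

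$$\Big\|\sum_kP_k(\theta)\phi(\tau_k)-\phi(\theta)\Big\|\le\frac{L_pr^p}{p!}\prod_k|\theta-\tau_k|\le L_pr^p\theta.$$

Also $\sum_kP_k(0)\phi(\tau_k)=\phi(0)$. This proves the bias bound.

For $\tau\in[0,1]$, $|P_k(\tau)|$ is the factor by which the product $\prod|\tau_l-\tau_m|$ changes when $\tau_k$ is replaced by $\tau$. By maximality, $|P_k|\le1$ on $[0,1]$. Markov's polynomial inequality then gives $|P_k'|\le2(p-1)^2$ there. The calls are independent, so the variance is at most $p(2p^2\theta)^2\sigma^2$. ∎

Define

$$\lambda:=10\Big(\frac L{J^2}+\delta+\beta+\frac\rho{\sqrt J}\Big),\qquad \nu^2:=\frac{\sigma^2}{nJ}+\frac{\sigma_0^2}J.$$

Fix an iteration and put $e=v-\nabla f(y)$. Client $i$ works on the convex $L$-smooth function

$$h_i(u):=f_i(u)+\langle\nabla f(y)-\nabla f_i(y),\,u-y\rangle.$$

Its points $u_j$ define the affine function

$$l_i(u):=\sum_j\omega_j\big[h_i(u_j)+\langle\nabla h_i(u_j),u-u_j\rangle\big].$$

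Since $\sum_j\omega_j=1$, we have $l_i\le h_i$. Let $G_i=\nabla l_i$.

**Lemma 2 (one round of local training).** *If $\eta\le1/\lambda$, then, conditionally on $y$ and $v$,*

$$\mathbb E\Big[h_i(x_i)+\frac{\|x_i-y\|^2}{4\eta}-l_i(y)+\frac\eta{16}\|G_i\|^2\Big]\le\frac52\,\eta\Big(\|e\|^2+\frac{\sigma_0^2}J\Big).$$

*Proof.* We drop the index $i$. Put $\Omega_j=\sum_{k\le j}\omega_k$. Then $\omega_j/\Omega_j=2/(j+1)$ and $\Omega_j\bar s_j=\sum_{k\le j}\omega_ks_k$. Define

$$V=\sum_j\|s_j-s_{j-1}\|^2,\qquad W=\sum_j\omega_j\|s_j\|^2.$$

By Lemma 1,

$$\hat g_j:=v+\Delta(u_j)=\nabla h(u_j)+\varepsilon_j+\xi_j,$$

where $\|\varepsilon_j\|\le\|e\|+\beta\|u_j-y\|$, and the $\xi_j$ are martingale differences with conditional variance at most $\rho^2\|u_j-y\|^2+\sigma_0^2$. Let

$$Z=\eta^2\,\mathbb E\sum_j\big(\omega_j\|\varepsilon_j\|^2+\omega_j^2\|\xi_j\|^2\big).$$

*Step 1: descent.* We have $y+\bar s_j-u_j=\frac2{j+1}(s_j-s_{j-1})$ and $\Omega_j(\frac2{j+1})^2\le4/J^2$. Smoothness and convexity at $u_j$ give

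$$\Omega_jh(y+\bar s_j)\le\Omega_{j-1}h(y+\bar s_{j-1})+\omega_j\big[h(u_j)+\langle\nabla h(u_j),y+s_j-u_j\rangle\big]+\frac{2L}{J^2}\|s_j-s_{j-1}\|^2.$$

Sum over $j$ and use $2\eta L/J^2\le1/4$:

$$\eta\big(h(x)-l(y)\big)\le\eta\sum_j\omega_j\langle\nabla h(u_j),s_j\rangle+\tfrac14V.\tag{4}$$

The update of $s_j$ reads

$$\eta\omega_j\hat g_j=-(s_j-s_{j-1})-\omega_js_j.\tag{5}$$

Therefore $\eta\sum_j\omega_j\langle\hat g_j,s_j\rangle=-\frac12\|s_J\|^2-\frac12V-W$. Young's inequality gives

$$-\eta\sum_j\omega_j\langle\varepsilon_j,s_j\rangle\le\tfrac14W+\eta^2\sum_j\omega_j\|\varepsilon_j\|^2,$$

$$-\eta\sum_j\omega_j\langle\xi_j,s_j-s_{j-1}\rangle\le\tfrac14V+\eta^2\sum_j\omega_j^2\|\xi_j\|^2.$$

Since $\mathbb E\langle\xi_j,s_{j-1}\rangle=0$, inequality (4) yields

$$\eta\,\mathbb E[h(x)-l(y)]\le-\tfrac12\mathbb E\|s_J\|^2-\tfrac34\mathbb EW+Z.\tag{6}$$

*Step 2: the slope of $l$.* Summing (5) gives $\eta G=-s_J-\bar s_J-\eta\sum_j\omega_j\varepsilon_j-\eta\sum_j\omega_j\xi_j$. By Jensen's inequality, $\|x-y\|^2=\|\bar s_J\|^2\le W$. Hence

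$$\eta^2\,\mathbb E\|G\|^2\le4\big(\mathbb E\|s_J\|^2+\mathbb EW+Z\big).$$

Combining this with (6),

$$\mathbb E\Big[\eta\big(h(x)-l(y)\big)+\tfrac14\|x-y\|^2+\tfrac{\eta^2}{16}\|G\|^2\Big]\le-\tfrac14\mathbb EW+\tfrac54Z.\tag{7}$$

*Step 3: absorbing the errors.* From $\omega_js_j=\Omega_j\bar s_j-\Omega_{j-1}\bar s_{j-1}$ we get

$$2\omega_j\langle s_j,\bar s_j\rangle\ge\omega_j\|\bar s_j\|^2+\Omega_j\|\bar s_j\|^2-\Omega_{j-1}\|\bar s_{j-1}\|^2.$$

Summing and applying Cauchy–Schwarz gives Hardy's inequality, $\sum_j\omega_j\|\bar s_j\|^2\le4W$.

We have $u_1=y$. For $j\ge2$, we have $\omega_j\le2\omega_{j-1}$ and $\|u_j-y\|^2\le\|\bar s_{j-1}\|^2+\|s_{j-1}\|^2$. Thus $\sum_j\omega_j\|u_j-y\|^2\le10W$. Since $\omega_j\le2/J$,

$$Z\le2\eta^2\Big(\|e\|^2+\frac{\sigma_0^2}J\Big)+20\eta^2\Big(\beta^2+\frac{\rho^2}J\Big)\mathbb EW.$$

The last term is at most $\mathbb EW/5$, because $\eta\le1/\lambda$. Insert this in (7) and divide by $\eta$. ∎

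## B From local steps to Theorem 1

**Proposition 1.** *Let $T\ge1$, $\mathbb E\|x^0-x^\star\|^2\le D^2$ and $\eta=\min\{1/\lambda,\ D/(\nu T^{3/2})\}$. Then*

$$\mathbb Ef(x^T)-f^\star\le\frac{16\lambda D^2}{T^2}+\frac{19\nu D}{\sqrt T}.$$

*Proof.* Consider iteration $t$, and let $l$, $G$, $w$ be the averages of the $l_i$, $G_i$, $w_i$. The $h_i$ average to $f$, so $l\le f$.

The linear corrections in the $h_i$ cancel in $G$. Hence, given the past and all the points $u_j$, the vector $w$ has mean $G$ and variance at most $\frac{\sigma^2}n\sum_j\omega_j^2\le2\nu^2$.

By Assumption 2,

$$f(x_i)\le h_i(x_i)+f(y)-f_i(y)+\tfrac\delta2\|x_i-y\|^2.$$

Average this over $i$. Use the convexity of $f$ and of $\|\cdot\|^2$, Lemma 2, the inequality $\delta/2\le1/(4\eta)$, and $\mathbb E\|e\|^2\le\sigma^2/(nK)$. This gives

$$\mathbb E\Big[f(x^t)-l(y)+\frac\eta{16}\|G\|^2\Big]\le\frac52\eta\nu^2.\tag{8}$$

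Let $a_t=\eta t/16$ and $A_t=\sum_{k\le t}a_k=\eta t(t+1)/32$. Then $A_ty=A_{t-1}x^{t-1}+a_tz^{t-1}$ and $a_t^2/2\le\eta A_t/16$. Since $l$ is affine and $l\le f$,

$$A_tl(y)\le A_{t-1}f(x^{t-1})+a_tf^\star+a_t\langle G,z^{t-1}-x^\star\rangle.\tag{9}$$

The update $z^t=z^{t-1}-a_tw$ gives

$$\tfrac12\mathbb E\|z^t-x^\star\|^2\le\mathbb E\Big[\tfrac12\|z^{t-1}-x^\star\|^2-a_t\langle G,z^{t-1}-x^\star\rangle+\tfrac{a_t^2}2\|G\|^2\Big]+a_t^2\nu^2.\tag{10}$$

Define the Lyapunov function

$$\Psi^t=A_t\big(f(x^t)-f^\star\big)+\tfrac12\|z^t-x^\star\|^2.$$

Adding $A_t$ times (8), the expectation of (9), and (10) yields $\mathbb E\Psi^t\le\mathbb E\Psi^{t-1}+3\eta A_t\nu^2$. Therefore

$$\mathbb Ef(x^T)-f^\star\le\frac{16D^2}{\eta T^2}+3\eta T\nu^2,$$

and the choice of $\eta$ gives the claim. ∎

**Proof of Theorem 1.** If $LD^2\le\sigma D/\sqrt{nKR}$, take $T=0$, since $f(0)-f^\star\le LD^2/2$. Otherwise take $T=\lfloor R/2\rfloor\ge R/3$ and apply Proposition 1. Since $J\ge K/(3p)$, Lemma 1 gives the following bounds, up to universal constants.

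| Radius | $\lambda$ | $\nu^2$ |
|---|---|---|
| $r=r^\star$ | $p^2L/K^2+\delta+p^3\Lambda$ | $p\sigma^2/(nK)$ |
| $r=0$ | $p^2L/K^2+\delta$ | $p\sigma^2/K$ |
| $r=\infty$ | $L$ | $p\sigma^2/(nK)$ |

For $K>p$, the three rows give the three alternatives in the last term of (1), and we choose the best. For $K\le p$, the last row suffices, because $L\le p^2L/K^2$. ∎

## C Proof of Theorem 2

It suffices to prove a lower bound for each of the four terms, since their sum is at most four times the largest. Three of them come from one construction, with parameters $\lambda,r>0$, an integer $N$ and a probability $q\in(0,1]$. The notation of this appendix is independent of Appendices A and B.

### C.1 The functions

Fix a $C^\infty$ function $\varphi$ that vanishes on $(-\infty,-2]$, such that $\varphi''$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Then $0\le\varphi'\le4$, $\varphi(0)\le2$ and $\varphi(u)\ge u$. For $t\ge0$, define the *link*

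$$\psi(u,t)=\lambda r^2\Big[\varphi\Big(\frac{u-t}r\Big)+\varphi\Big(\frac{-u-t}r\Big)-2\varphi(0)\Big]+8\lambda rt.$$

It has the following properties.

- **(P1)** It is jointly convex and even in $u$, with $|\partial_u\psi|\le4\lambda r$ and $0\le\partial_t\psi\le8\lambda r$. Both partial derivatives are $2\lambda$-Lipschitz in $u$.
- **(P2)** $\psi(u,t)\ge\psi(u,0)\ge0$, and $\psi(u,0)=\lambda u^2$ for $|u|\le r$.
- **(P3)** If $|u|\le t-2r$, then $\nabla\psi(u,t)=\nabla\psi(0,t)$.
- **(P4)** If $t\ge2r$, then $\psi(u,t)\ge12\lambda r^2$.

Let $e_1,\dots,e_N$ be a uniformly random orthonormal family in $\mathbb R^d$, and let $b=D/\sqrt N$. For $0<\gamma\le1/32$, put

$$u_1(x)=b-\langle e_1,x\rangle,\qquad u_j(x)=\langle e_{j-1}-e_j,x\rangle\quad(2\le j\le N),\qquad t(x)=\gamma D\,\varphi\Big(\frac{\|x\|}D-3\Big).$$

The function $t$ is smooth and convex, and vanishes for $\|x\|\le D$. It satisfies $t(x)\ge\gamma(\|x\|-3D)$ and $\|\nabla t\|\le4\gamma$. For $k\ge1$, its $k$-th derivative is bounded by $C_k\gamma D^{1-k}$, with $C_k$ independent of $d$.

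For $S\subseteq[N]$, define

$$F_S(x)=\sum_{j\in S}\psi\big(u_j(x),t(x)\big).$$

By (P1) and (P2), $F_S$ is convex and nonnegative. It vanishes at $x^\star=b\sum_je_j$, which has norm $D$.

For $k\ge2$, the $k$-th derivative of $F_S$ equals $\sum_{j\in S}\partial_u^k\psi\,(\nabla u_j)^{\otimes k}$ plus terms containing a derivative of $t$. The latter terms are $O(\gamma)$ uniformly in $x$ and $d$, because all partial derivatives of $\psi$ of positive order are bounded. Since $\sum_j\langle\nabla u_j,h\rangle^2\le4\|h\|^2$, the first sum has norm at most $2^{k+1}\|\varphi^{(k)}\|_\infty\lambda r^{2-k}$.

We can therefore fix $\gamma$, independently of $d$, so that

$$0\preceq\nabla^2F_S\preceq9\lambda I,\qquad \|\nabla^{p+1}F_S\|\le M_p\lambda r^{1-p},\tag{11}$$

where $M_p=1+2^{p+2}\|\varphi^{(p+1)}\|_\infty$. Client $i$ receives $f_i=F_{S_i}$, for sets $S_i$ chosen in C.4.

### C.2 The oracle

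For a client with set $S$, define

$$\Gamma_k(x)=\sum_{j\in S}\Big[\partial_u\psi\big(\tilde u_j,t(x)\big)\nabla u_j+\partial_t\psi\big(\tilde u_j,t(x)\big)\nabla t(x)\Big],\qquad \tilde u_j=\begin{cases}u_j(x)&j\le k,\\0&j>k.\end{cases}$$

Since $\partial_u\psi(0,t)=0$, the vector $\Gamma_k(x)$ depends only on $x$ and $e_1,\dots,e_k$. For $k\ge N$ it equals $\nabla F_S(x)$. By (P1), $\|\Gamma_{k+1}-\Gamma_k\|\le7\lambda r$, and this difference is zero if $k+1\notin S$.

Let $0<\vartheta\le\gamma/4$ and $X=6D+4r/\gamma$. Call $j$ *visible* at $x$ if $|\langle e_j,x\rangle|>\vartheta\|x\|$. Let $m=m(x)$ be the largest visible index, or $0$ if there is none. For $j\ge m+2$ we have $|u_j(x)|\le2\vartheta\|x\|$.

If $\|x\|\ge X$, then $t(x)-2r\ge\gamma\|x\|/2\ge2\vartheta\|x\|$, so (P3) gives $\nabla F_S(x)=\Gamma_{m+1}(x)$. If $\|x\|<X$, we use the Lipschitz bounds in (P1). In both cases,

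$$\|\nabla F_S(x)-\Gamma_{m+1}(x)\|\le8N\lambda\vartheta X.$$

Let $q'=1/(8nKR)$. Fix $\vartheta$ so small that $(8N\lambda\vartheta X)^2/q'\le\sigma^2/2$ and $\vartheta X\le b/2$. Each call draws independent coins $\xi\sim\mathrm{Ber}(q)$ and $\xi'\sim\mathrm{Ber}(q')$, and returns

$$g(x)=\Gamma_m+\frac\xi q\big(\Gamma_{m+1}-\Gamma_m\big)+\frac{\xi'}{q'}\big(\nabla F_S-\Gamma_{m+1}\big).\tag{12}$$

This oracle is unbiased. It satisfies Assumption 3 provided that

$$49\lambda^2r^2\,\frac{1-q}q\le\frac{\sigma^2}2.\tag{13}$$

### C.3 Progress along the chain

We define *levels* from the coins alone. All clients start at level $0$. Client $i$ moves from level $k$ to level $k+1$ after a call with $\xi=1$, provided that $k+1\in S_i$. At the end of each round, all clients move to the highest level reached.

**Lemma 3.** *Suppose that $r\ge D/N^{3/2}$ and that the final level is below $N$ with probability at least $3/4$. Then for all large $d$, every algorithm satisfies*

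$$\mathbb EF_{[N]}(\hat x)\ge\frac{\lambda D^2}{8N^2}.$$

*Proof.* Fix the coins and the randomness of the algorithm. Consider an *ideal run*, in which a query made at level $k$ is answered by (12) with two changes: the last term is deleted, and $m$ is the largest visible index among $1,\dots,k$.

Given the query, this answer depends only on $e_1,\dots,e_k$, unless the level increases, in which case it may also depend on $e_{k+1}$. By induction, an ideal query made at level $k$ is a function of $e_1,\dots,e_k$. The same holds for the output, with $k$ the final level.

Let $x$ be such a point and let $j>k$. Given $e_1,\dots,e_k$, the vector $e_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, $j$ is visible at $x$ with probability at most $1/(\vartheta^2(d-N))$. Take

$$d\ge N+8N(nKR+1)/\vartheta^2.$$

Then, with probability at least $7/8$, no ideal query or output has a visible index above its level.

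All coins $\xi'$ vanish with probability at least $7/8$. When both events hold, the real and ideal runs coincide. Hence, with probability at least $1/2$, the real output satisfies $|\langle e_N,\hat x\rangle|\le\vartheta\|\hat x\|$. Consider this event.

If $\|\hat x\|\le X$, then $\sum_ju_j(\hat x)=b-\langle e_N,\hat x\rangle\ge b/2$. By (P2), Jensen's inequality and $r\ge b/N$,

$$F_{[N]}(\hat x)\ge N\psi\Big(\frac b{2N},0\Big)=\frac{\lambda D^2}{4N^2}.$$

If $\|\hat x\|>X$, then $t(\hat x)\ge2r$, and (P4) gives $F_{[N]}(\hat x)\ge12N\lambda r^2\ge12\lambda D^2/N^2$. As $F_{[N]}\ge0$, the claim follows. ∎

The expectation in Lemma 3 includes the random family $(e_j)$. So for each algorithm, some fixed family gives the same bound.

### C.4 The four terms

In the first three cases $f^\star=0$. In the first two, $q=1$, so (13) holds for every $r$. There we take $r$ large enough that $r\ge D/N^{3/2}$ and $M_p\lambda r^{1-p}\le L_p$.

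**Sequential computation.** Take $S_i=[N]$, $q=1$, $\lambda=L/9$ and $N=KR+1$. The final level is at most $KR$. Lemma 3 gives an error $\Omega(LD^2/(K^2R^2))$.

**Dissimilarity.** Let $\delta>0$. Give the odd indices to $\lceil n/2\rceil$ clients and the even indices to the others. Take $q=1$, $\lambda=\delta/9$ and $N=R+1$. By (11), all Hessians lie between $0$ and $\delta I$, so Assumptions 1 and 2 hold. No client has two consecutive links, so the level rises by at most one per round. Since $f\ge F_{[N]}/3$, the error is $\Omega(\delta D^2/R^2)$.

**Noise.** Put $\sigma_K=\sigma/\sqrt K$. Take $S_i=[N]$, $q=1/K$, $N=\lceil8R\log(en)\rceil$, and

$$\lambda=\min\Big\{\frac L9,\ \frac\Lambda{10M_p},\ \frac{\sigma_KN^{3/2}}{10D}\Big\},\qquad r=\frac{\sigma_K}{10\lambda}.$$

Then (13) holds and $r\ge D/N^{3/2}$. Also $M_p\lambda r^{1-p}=M_p\lambda^p(\sigma_K/10)^{1-p}\le L_p$.

In one round, the level rises by at most the maximum $Y$ of $n$ variables with law $\mathrm{Bin}(K,1/K)$. By Jensen's inequality,

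$$\mathbb EY\le\log\Big(n\big(1+\tfrac{e-1}K\big)^K\Big)\le2\log(en).$$

By Markov's inequality, the final level is below $N$ with probability at least $3/4$. Lemma 3 gives an error

$$\Omega_p\Big(\min\Big\{\frac{\min(L,\Lambda)D^2}{N^2},\ \frac{\sigma D}{\sqrt{KN}}\Big\}\Big),$$

which is the last term of $\underline{\mathcal E}$.

**Statistical error.** Let every client have $f_i(x)=\frac\lambda2(x_1-\varsigma D)^2$, where $\varsigma$ is a common random sign and $\lambda=\min\{L,\ \sigma/(2D\sqrt{nKR})\}$. Add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the gradient.

The Kullback–Leibler divergence between the two laws of the answers is $2nKR\lambda^2D^2/\sigma^2\le1/2$. By Pinsker's inequality, $\varsigma\hat x_1\le0$ with probability at least $1/4$. The expected error is thus at least $\lambda D^2/8$. ∎

## D Proofs of the corollaries

**Corollary 1.** Run $m=\lceil\log_2(\mu D^2/\epsilon)\rceil$ stages, each starting at the output of the previous one. Put $D_k^2=2^{-k}D^2$, and suppose that stage $k\in\{0,\dots,m-1\}$ starts with $\mathbb E\|x-x^\star\|^2\le D_k^2$. By Proposition 1,

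$$T_k=O\Big(1+\sqrt{\frac\lambda\mu}+\frac{\nu^2}{\mu^2D_k^2}\Big)$$

iterations give expected error at most $\mu D_k^2/4$. Strong convexity then gives $\mathbb E\|x-x^\star\|^2\le D_{k+1}^2$.

The final error is at most $\epsilon$, and

$$\sum_kT_k=O\Big(\big(1+\sqrt{\lambda/\mu}\big)\ell+\frac{\nu^2}{\mu\epsilon}\Big).$$

The three choices of $r$ in Appendix B give (3). ∎

**Corollary 2.** The FLIX objective equals $\sum_i\pi_i\phi_i$, where $\phi_i(x)=\bar\alpha^2\alpha_i^{-2}f_i(\tilde x_i)$. The functions $\phi_i$ have:

- smoothness $\bar\alpha^2L$, strong convexity $\bar\alpha^2\mu$ and dissimilarity $\bar\alpha^2\delta$;
- a $p$-th derivative with Lipschitz constant $\bar\alpha^2\alpha_i^{p-1}L_p$;
- noise level $\sigma_i=\bar\alpha^2\sigma/\alpha_i$.

Run Scaffar on the $\phi_i$, with radius $r/\alpha_i$ at client $i$ and all server averages weighted by the $\pi_i$. In Lemma 1, $\beta$ and $\rho$ are then multiplied by $\bar\alpha^2$ for every client.

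The proof of Proposition 1 holds for weighted averages, with two substitutions. The quantity $\sigma^2/n$ becomes $\sum_i\pi_i^2\sigma_i^2=\bar\alpha^2\sigma^2/n$. For $r=0$, the quantity $\sigma_0^2$ becomes $2\sum_i\pi_i\sigma_i^2=2\bar\alpha^2\sigma^2$.

So $\lambda$, $\mu$ and $\nu^2$ are all multiplied by $\bar\alpha^2$. In the proof of Corollary 1, only the logarithm changes. ∎

**Corollary 3.** Suppose that an algorithm always reaches accuracy $\epsilon$ in $R$ rounds. Consider convex instances with constants $L/2$ and $\delta/2$, and radius $D'=\sqrt{\epsilon/\mu}\le D$. Add $\frac\mu2\|x\|^2$ to every $f_i$.

For $\kappa\ge2$, the result is an admissible strongly convex instance, whose minimizer has norm at most $D'$. Running the algorithm on it solves the original instance with error at most $\epsilon+\mu D'^2/2=3\epsilon/2$.

By Theorem 2, every term of $\underline{\mathcal E}$, evaluated at $D'$, is therefore $O_p(\epsilon)$. Since $LD'^2=\kappa\epsilon$, the alternative $LD'^2$ in the third term is excluded for large $\kappa$. Solving the four remaining inequalities for $R$ gives the claim. ∎

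**Corollary 4.** With the constants fixed and $K=H/R$,

$$\frac{\min(L,\Lambda)}{R^2}\asymp R^{-\frac{3p+1}{2p}}H^{-\frac{p-1}{2p}}.$$

This is $O(1/\sqrt{nH})$ exactly when $R^{3p+1}=\Omega(n^pH)$. The first term of (1) is $O(H^{-2})=O(1/\sqrt{nH})$, since $n\le H^3$. Sufficiency follows from Theorem 1.

For necessity, the other alternative in the last term of $\underline{\mathcal E}$ is of order $1/\sqrt{H\log(en)}$. For large $n$, this exceeds any fixed multiple of $1/\sqrt{nH}$. Theorem 2 then forces $R^{3p+1}=\tilde\Omega(n^pH)$. ∎
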